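# Entropy Numbers and the Rate of Solving Split Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a consistent split common fixed point problem with a bounded linear operator $A$ and finitely many continuous quasi-nonexpansive mappings in real Hilbert spaces. We give an algorithm that converges strongly to the solution nearest to an anchor and needs no information on the norm or spectrum of $A$. If an upper bound $\rho$ for the distance from the anchor to the solution set is supplied, then $O(N)$ evaluations of the operators give residuals $O(\rho/\sqrt N)$ in the domain space and $O(\rho\,e_N(A)/\sqrt N)$ in the target space, where $e_N(A)$ is the $N$-th entropy number of $A$. When the target space is infinite-dimensional, we prove for every $A\neq0$ that no deterministic method can improve both estimates beyond absolute constants in the factor and the index, even for two nonexpansive mappings. Only operator evaluations are counted. Each step also solves a finite-dimensional convex program, whose size grows.

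*2020 Mathematics Subject Classification.* 47J25; 47H09; 47B06; 65J15; 90C25.

*Keywords.* Split common fixed point problem, nonexpansive mapping, entropy numbers, inscribed ellipsoids, rate of convergence.

## 1. Introduction

The split feasibility problem of Censor and Elfving [6] asks for a point of a convex set whose image under a linear operator lies in another convex set. Its standard solver is the CQ algorithm of Byrne [3]. Censor and Segal [7] replaced the two sets by fixed point sets, which gives the split common fixed point problem (SCFP).

Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. Given $T_1,\dots,T_p:H_1\to H_1$ and $S_1,\dots,S_q:H_2\to H_2$, one seeks a point of

$$\Gamma=\Big\{x\in \bigcap_{i=1}^p Fix(T_i):\ Ax\in\bigcap_{l=1}^q Fix(S_l)\Big\}.\tag{1}$$

When $p=q=1$ we write $T$ and $S$.

Wu and Postolache [19] treated nonexpansive mappings with $\Gamma\ne\emptyset$. They obtained weak convergence of Mann-type schemes for $(p,q)=(3,1)$ and $(1,2)$. For $p=q=1$ they studied the Halpern-type scheme

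$$\begin{cases}y_n=Tx_n+(1-\beta_n)\delta A^*(S-I)ATx_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.\end{cases}\tag{2}$$

Their Theorem 4.1 states that $x_n\to P_\Gamma u$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, both parameter sequences have bounded variation, $0<\beta_n<b<1$ and $0<\delta<(1-b)/\|A\|^2$. It gives no rate.

Related work covers quasi-nonexpansive and demicontractive mappings [1, 14] and step sizes that avoid $\|A\|$ [10]. Linear rates are known under regularity assumptions and closedness of the range of $A$ [5]. Without regularity, the benchmark is the $O(1/n)$ estimate for Halpern's iteration [13, 16]; see [2] for recent minimax results. For (2) that estimate concerns the composite mapping. It yields only

$$\|z-Tz\|=O(1/\sqrt n),\qquad \|Az-SAz\|=O(\|A\|/\sqrt n)\tag{3}$$

for the two constraints (Remark 4.4). The second order cannot be improved for (2), even when $A$ has rank one (Example 4.3).

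In inverse problems $A$ is usually compact, and (3) takes no advantage of this. We show that $\|A\|$ in (3) can be replaced by an entropy number of $A$. Theorem 3.1 keeps the conclusion of [19, Theorem 4.1], extends it to (1) with continuous quasi-nonexpansive mappings, and removes the dependence of the parameters on $\|A\|$. Given $\rho\ge \operatorname{dist}(u,\Gamma)$, it adds the estimates

$$\max_i\|z-T_iz\|\le\frac{20\rho}{\sqrt N},\qquad \max_l\|Az-S_lAz\|\le\frac{20\rho\,e_{N/16}(A)}{\sqrt N}$$

after fewer than $2N$ steps, for $N=16,32,64,\dots$. As in (2), a step evaluates each operator at most once.

Theorem 4.1 gives a matching lower bound for deterministic methods, for each fixed $A\ne0$ with $\dim H_2=\infty$. In that setting the order $N^{-1/2}$ in the target space can be beaten, while retaining it in the domain space, exactly when $A$ is compact. For the Volterra operator, the best order in the target space is $N^{-3/2}$. We know of no earlier upper or lower bound of this kind for the SCFP.

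The price is that past residual vectors are stored and convex programs are solved, which we assume is done exactly. We make no claim about arithmetic cost, and we give no rate for the distance to $P_\Gamma u$.

Several ingredients come from earlier work.

- The outer loop is the shrinking projection method of Takahashi, Takeuchi and Kubota [17].
- The inner loop is a regularized, dimension-free form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [18], and Lemma 2.4 adapts their volume argument. Huang, Khachiyan and Sikorski [12] applied that method to a single mapping of $\mathbb R^d$, with $O(d\log(1/\varepsilon))$ evaluations. This is the closest earlier result known to us.
- Our objective function and constraints have the form used in confidence-weighted learning [9]. Spectrum-dependent mistake bounds for the related perceptron problem appear in [8].
- The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [15].

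## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $B$ for the closed unit ball of $H_1$.

**Definition 2.1.** A mapping $T$ with $Fix(T)\neq\emptyset$ is *quasi-nonexpansive* if $\|Tx-w\|\le\|x-w\|$ for all $x$ and all $w\in Fix(T)$. We say that $I-T$ is *closed at zero* if $x_n\to x$ and $x_n-Tx_n\to0$, both in norm, imply $Tx=x$.

The latter property holds if $T$ is continuous, or if $I-T$ is demiclosed at zero. Quasi-nonexpansiveness is equivalent to

$$\langle x-Tx,w-x\rangle\le-\tfrac12\|x-Tx\|^2\qquad\text{for all $x$ and all } w\in Fix(T).\tag{4}$$

In particular $Fix(T)$ is closed and convex.

**Definition 2.2.** For an integer $k\ge0$, the *entropy number* $e_k(A)$ is the infimum of all $\varepsilon>0$ such that $2^k$ balls of radius $\varepsilon$ cover $A(B)$.

Our index is shifted by one from that of [4]. The numbers $e_k(A)\le\|A\|$ decrease to a limit $e_\infty(A)$, which is zero exactly when $A$ is compact. If $A\ne0$, every $e_k(A)$ is positive. The following volume estimates are classical [4, 11].

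**Lemma 2.3.** *(a) Let $E\subset H_1$ be a finite-dimensional subspace, let $s_i$ be the singular values of $A|_E$, and let $\varepsilon>e_k(A)$. Then $\prod_{s_i>\varepsilon}(s_i/\varepsilon)\le2^k$.*

*(b) Let $\tau>0$ and let $W$ be the spectral subspace of $(A^*A)^{1/2}$ for $[\tau,\infty)$. If $W$ is finite-dimensional and the singular values of $A|_W$ satisfy $\prod_i(3s_i/\tau)\le2^k$, then $e_k(A)\le\sqrt2\,\tau$.*

*Proof.* (a) The set $A(B)$ contains an ellipsoid whose semi-axes are the $s_i>\varepsilon$. Project a covering onto its linear span and compare volumes.

(b) The ellipsoid $\mathcal E=A(B\cap W)$ has all semi-axes at least $\tau$. Take a maximal $\tau$-separated subset of $\mathcal E$. The open balls of radius $\tau/2$ in $AW$ around its points are disjoint and lie in $\frac32\mathcal E$. So it has at most $\prod_i(3s_i/\tau)$ points. Finally, $AW^\perp$ is orthogonal to $AW$, and $\|Ax\|\le\tau\|x\|$ on $W^\perp$. □

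We next define the points at which the operators will be evaluated. Fix $c\in H_1$ and $r>0$, and let

$$C=\{z\in H_1:\langle a_i,z-c\rangle\le b_i,\ i=1,\dots,m\}$$

have nonempty interior. Let $E$ be a finite-dimensional subspace containing all the $a_i$. For $y\in E$ and a positive definite self-adjoint operator $G$ on $E$, put

$$\Phi(y,G)=\|y\|^2+\psi(G),\qquad \psi(G)=\operatorname{tr}G-\dim E-\ln\det G\ge0.$$

Call $(y,G)$ *admissible for $(C,r)$* if

$$\langle a_i,y\rangle+\langle Ga_i,a_i\rangle^{1/2}\le b_i/r\qquad(i=1,\dots,m).\tag{5}$$

This says that the ellipsoid $c+ry+rG^{1/2}(B\cap E)$ lies in $C$.

Admissible pairs exist, and $\Phi$ has compact sublevel sets. In the variables $(y,G^{1/2})$, the constraints are convex and $\Phi$ is strictly convex. Hence there is a unique admissible minimizer $(y,G)$. We set

$$V(C,r)=\Phi(y,G),\qquad x(C,r)=c+ry.$$

These do not depend on $E$. Indeed, compressing a pair to $E_0=\operatorname{span}\{a_i\}$ preserves (5). It does not increase $\Phi$, by Fischer's inequality $\det G\le\det G_{11}\det G_{22}$ for the diagonal blocks. Conversely, extending $G$ from $E_0$ by the identity changes neither (5) nor $\Phi$.

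It follows that adding a constraint cannot decrease $V$. Also $V(H_1,r)=0$ and $x(H_1,r)=c$.

**Lemma 2.4.** *Let $a\ne0$, and suppose that $C'=C\cap\{z:\langle a,z-x(C,r)\rangle\le0\}$ has nonempty interior. Then*

$$V(C',r)\ge V(C,r)+\kappa,\qquad \kappa:=2\ln(9/8).$$

*Proof.* Choose $E$ to contain $a$ as well, and let $(y,G)$ and $(y',G')$ be the two minimizers. Write $G=L^2$ and $G'=LM^2L$ with $L,M$ positive definite. Put

$$\bar y=\frac{y+y'}2,\quad v=\frac{y-y'}2,\quad G_1=L\Big(\frac{I+M}2\Big)^2L,\quad K=LML,\quad G_2=K+\langle\cdot,v\rangle v.$$

With $h_i=b_i/r-\langle a_i,\bar y\rangle$, the constraints (5) for the two minimizers read

$$\|La_i\|\le h_i-\langle a_i,v\rangle,\qquad \|MLa_i\|\le h_i+\langle a_i,v\rangle.$$

Adding them gives $\langle G_1a_i,a_i\rangle^{1/2}\le h_i$. Multiplying them gives $\langle Ka_i,a_i\rangle+\langle a_i,v\rangle^2\le h_i^2$. Thus $(\bar y,G_1)$ and $(\bar y,G_2)$ are both admissible for $(C,r)$.

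Both $((I+M)/2)^2$ and $M$ are at most $(I+M^2)/2$. So $\operatorname{tr}G_1$ and $\operatorname{tr}K$ are at most $\frac12\operatorname{tr}(G+G')$. Moreover,

$$\|\bar y\|^2+\|v\|^2=\tfrac12(\|y\|^2+\|y'\|^2),\qquad \det K=(\det G\det G')^{1/2}.$$

Let $\mu_\nu$ be the eigenvalues of $M$, and let $\bar V=\frac12(V(C,r)+V(C',r))$. We obtain

$$V(C,r)\le\Phi(\bar y,G_1)\le\bar V-\sum_\nu\ln\frac{(1+\mu_\nu)^2}{4\mu_\nu},\tag{6}$$

$$V(C,r)\le\Phi(\bar y,G_2)\le\bar V-\ln\big(1+\langle K^{-1}v,v\rangle\big).\tag{7}$$

*Case 1: $\|MLa\|\le\frac12\|La\|$.* Some $\mu_\nu$ is at most $1/2$, and its term in (6) is at least $\ln(9/8)$. The other terms are nonnegative.

*Case 2: $\|MLa\|>\frac12\|La\|$.* The new constraint gives $\|MLa\|\le2\langle a,v\rangle$. Therefore

$$\langle K^{-1}v,v\rangle\ge\frac{\langle a,v\rangle^2}{\langle Ka,a\rangle}\ge\frac{\|MLa\|^2}{4\|MLa\|\,\|La\|}>\frac18,$$

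and we use (7).

In both cases $\bar V-V(C,r)\ge\ln(9/8)$. □

**Lemma 2.5.** *Let $d=\operatorname{dist}(c,C)$ and $0<r\le r'$. Then*

$$V(C,r')^{1/2}\ge V(C,r)^{1/2}-d/r,\qquad \|x(C,r)-c\|\le d+r\sqrt m.$$

*Proof.* Take $E=E_0$ and $h=P_Cc-c$. Then $h\in E$, $\|h\|=d$ and $\langle a_i,h\rangle\le b_i$ for all $i$.

If $(y,G)$ is admissible for $(C,r')$, then $(y+(1/r-1/r')h,\,G)$ is admissible for $(C,r)$. The first estimate follows from the triangle inequality for the vector $(y,\psi(G)^{1/2})$.

Now let $(y,G)$ be the minimizer for $(C,r)$. For $0<t\le1$, the pair $(ty+(1-t)h/r,\ t^2G)$ is admissible. The derivative of its $\Phi$-value at $t=1$ is therefore nonpositive, that is,

$$\langle y,y-h/r\rangle+\operatorname{tr}G\le\dim E\le m.$$

Hence $\|y\|(\|y\|-d/r)\le m$, and so $\|y\|\le d/r+\sqrt m$. □

The last lemma supplies the difficult mappings for Section 4.

**Lemma 2.6.** *Let $f_0,f_1,\dots,f_d$ be orthonormal in a Hilbert space $H$. Let $m_1,\dots,m_d$ be positive integers with sum $N+1$, and let $\varepsilon>0$. Suppose a deterministic rule selects $y_1,\dots,y_{N+1}\in H$, each $y_n$ as a function of $Ry_1,\dots,Ry_{n-1}$, where $R$ is an unknown mapping. Then there is a nonexpansive $R:H\to H$ such that*

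$$\langle Ry_{N+1},f_0\rangle\ge\varepsilon,$$

*and $R$ has a fixed point $\sum_{i=1}^d\xi_i^*f_i$ with $|\xi_i^*|\le8^{m_i}\varepsilon/3$.*

*Proof.* Write $t=\langle y,f_0\rangle$ and $\xi_i=\langle y,f_i\rangle$. For a convex 1-Lipschitz function $\varphi$ on $\mathbb R$, let

$$D=\{y:\varphi(\xi_i)\le t\},\qquad R_{i,\varphi}=2P_D-I.$$

This reflector is nonexpansive, fixes $D$, and changes only $\xi_i$ and $t$. The new coordinates satisfy

$$t^+\ge\max\{t,\ \varphi(\xi_i),\ \varphi(\xi_i^+)\}.\tag{8}$$

This is clear on $D$. Outside $D$, let $(\xi',t')$ be the projected coordinates and put $\lambda=t'-t>0$. Then $t'=\varphi(\xi')$ and $|\xi_i-\xi'|=|\xi_i^+-\xi'|\le\lambda$, while $t^+=t'+\lambda$. This proves (8).

Put $b_l=8^{l-1}\varepsilon$ and $o_l=(8^l-2^l)\varepsilon/3$, so that $o_l=2o_{l-1}+2b_l$. For $0\le l\le m_i$ we use the functions

$$\varphi_{i,l}(\xi)=2^{l-m_i}|\xi-c_{i,l}|-o_l,\qquad c_{i,m_i}=0,\quad c_{i,l-1}=c_{i,l}\pm2^{m_i-l+1}b_l,$$

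with signs still to be chosen. For either sign,

$$\tfrac12\varphi_{i,l}\le\varphi_{i,l-1}\le\tfrac12\varphi_{i,l}+2b_l.\tag{9}$$

At any prescribed point, one of the signs gives equality on the right.

Initially, give the index $i$ the *level* $m_i$, and let $R_0$ be the composition of the $d$ reflectors $R_{i,\varphi_{i,m_i}}$. We construct $R_1,\dots,R_{N+1}$ so that

$$\text{every point in the range of $R_n$ satisfies $\varphi_{i,l}(\xi_i)\le t$, where $l$ is the current level of $i$.}\tag{10}$$

By (8), this holds for $R_0$.

When $y_n$ is selected, let $\xi_i$ be the coordinates of $R_{n-1}y_n$, and let $l\ge1$ be the highest current level. Among the indices of level $l$, choose $i$ maximizing $\varphi_{i,l}(\xi_i)$. Choose the sign in $c_{i,l-1}$ that gives equality on the right of (9) at $\xi_i$. Lower the level of $i$ to $l-1$, put $R_n=R_{i,\varphi_{i,l-1}}R_{n-1}$, and answer $R_ny_n$.

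Property (10) persists by (8). The $f_0$-coordinate of the answer satisfies

$$t^+\ge\tfrac12\varphi_{i,l}(\xi_i)+2b_l\ge2b_l-\tfrac12o_l=\tfrac13(2\cdot8^{l-1}+2^{l-1})\varepsilon.\tag{11}$$

In particular $t^+\ge\varepsilon$, and $t^+\ge4b_m$ for $1\le m<l$.

We claim that all later reflectors fix this answer, whatever signs are chosen. If an index $k$ is still at level $l$, its coordinate has not moved. Then (9), (11) and the choice of $i$ give $\varphi_{k,l-1}(\xi_k)\le t^+$. Every other index has a current level $m<l$, and $\varphi_{k,m}(\xi_k^+)\le t^+$ by (10). Finally, for $1\le m<l$, the inequality $\varphi_{k,m}(\xi_k^+)\le t^+$ implies

$$\varphi_{k,m-1}(\xi_k^+)\le\tfrac12t^++2b_m\le t^+.$$

Downward induction proves the claim.

Thus $R=R_{N+1}$ agrees with all the answers, and $\langle Ry_{N+1},f_0\rangle\ge\varepsilon$. Put $\xi_i^*=c_{i,0}$. Since $\varphi_{i,0}(\xi_i^*)=0$, the left side of (9) gives $\varphi_{i,l}(\xi_i^*)\le0$ for all $l$. So every reflector fixes $\sum_{i=1}^d\xi_i^*f_i$. Taking $l=m_i$ gives $|\xi_i^*|\le o_{m_i}\le8^{m_i}\varepsilon/3$. □

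## 3. Strong convergence and residual estimates for quasi-nonexpansive mappings

We now state the algorithm for problem (1). It runs in stages of doubling length.

**Algorithm.** Choose $u\in H_1$ and $\rho>0$, and put $Q_4=H_1$. At stage $j=4,5,\dots$, set

$$N=2^j,\qquad r=10\rho/\sqrt N,\qquad c=c_j=P_{Q_j}u,\qquad C_0=H_1.$$

For $n=0,\dots,N-1$, perform the following step.

1. Let $\ell_n$ be the largest $\ell\in\{1,\dots,j\}$ with $\operatorname{dist}(c,C_n)\le4^{-\ell}\rho$, or $0$ if there is none. Put $x_n=x(C_n,2^{-\ell_n}r)$.
2. If $\max_i\|x_n-T_ix_n\|>2r$, let $g_n$ be a longest of the vectors $x_n-T_ix_n$, and put $a_n=g_n$ (a *$T$-step*). Otherwise let $g_n$ be a longest of the vectors $Ax_n-S_lAx_n$, and put $a_n=A^*g_n$ (an *$S$-step*).
3. Put $C_{n+1}=C_n\cap\{z:\langle a_n,z-x_n\rangle\le0\}$.

At the end of the stage, let $z_j$ be the point $x_n$ of an $S$-step with the least $\|g_n\|$. If there was no $S$-step, put $z_j=c_j$. Finally, set

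$$Q_{j+1}=Q_j\cap\{z:\langle a_n,z-x_n\rangle\le-\tfrac12\|g_n\|^2,\ 0\le n<N\}.\tag{12}$$

Each step evaluates each of $T_i$, $S_l$, $A$, $A^*$ at most once. Fewer than $2N$ steps have been made when $z_j$ is produced. The auxiliary problems involve only inner products of stored vectors.

**Theorem 3.1.** *Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. Let $T_1,\dots,T_p$ and $S_1,\dots,S_q$ be quasi-nonexpansive, with every $I-T_i$ and $I-S_l$ closed at zero. Assume $\Gamma\ne\emptyset$. Then, for all $u\in H_1$ and $\rho>0$, the algorithm is well defined and the following hold.*

*(i) The points $z_j$, and the sequence of all the points $x_n$ in the order of their construction, converge strongly to $P_\Gamma u$.*

*(ii) If $\rho\ge\operatorname{dist}(u,\Gamma)$, then for every $j\ge4$, with $N=2^j$,*

$$\max_i\|z_j-T_iz_j\|\le\frac{20\rho}{\sqrt N},\qquad \max_l\|Az_j-S_lAz_j\|\le\frac{20\rho\,e_{N/16}(A)}{\sqrt N}.\tag{13}$$

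*For arbitrary $\rho>0$, (13) holds for all sufficiently large $j$.*

*Proof.* By (4), applied in $H_1$ or in $H_2$, every $w\in\Gamma$ satisfies

$$\langle a_n,w-x_n\rangle\le-\tfrac12\|g_n\|^2.$$

Hence $\Gamma\subset Q_j$ for all $j$, and $a_n=0$ only if $g_n=0$. Also, $w$ is an interior point of each $C_n$. So the algorithm is well defined.

Put $D=\operatorname{dist}(u,\Gamma)$. The sets $Q_j$ decrease, so for $i\ge j$,

$$\|c_i-c_j\|^2\le\|c_i-u\|^2-\|c_j-u\|^2\le D^2.$$

Thus $\|c_j-u\|$ is nondecreasing, and it is bounded by $D$. It follows that $\{c_j\}$ is a Cauchy sequence. Its limit $x^*$ satisfies

$$x^*\in\bigcap_jQ_j,\qquad\|x^*-u\|\le D,\qquad d_j:=\|x^*-c_j\|\le D,\qquad d_j\to0.\tag{14}$$

*Step 1. The estimates (13) hold whenever $d_j\le\rho$.*

Fix such a stage and let $k=N/16$. It suffices to find an $S$-step with $\|g_n\|\le2re_k(A)$. Suppose there is none. Then some $\varepsilon>e_k(A)$ satisfies $\|g_n\|\ge2r\varepsilon$ at all $S$-steps. In particular, every $a_n$ is nonzero. We estimate $V(C_N,r)$ from both sides.

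Let $E=\operatorname{span}\{a_0,\dots,a_{N-1}\}$, and let $s_i$ be the singular values of $A|_E$. Define $G$ on the corresponding right singular vectors to have eigenvalue $\varepsilon^2/s_i^2$ if $s_i>\varepsilon$, and $1$ otherwise. Then $G\le I$ and $\|AG^{1/2}\|\le\varepsilon$. By Lemma 2.3(a),

$$\psi(G)\le-\ln\det G\le2k\ln2.$$

At a $T$-step, $\|G^{1/2}a_n\|\le\|g_n\|$. At an $S$-step,

$$\|G^{1/2}a_n\|=\sup_{\xi\in B\cap E}\langle g_n,AG^{1/2}\xi\rangle\le\varepsilon\|g_n\|.$$

In both cases $\|G^{1/2}a_n\|\le\|g_n\|^2/(2r)$. Since $x^*\in Q_{j+1}$, (12) shows that $(P_E(x^*-c)/r,\ G)$ is admissible for $(C_N,r)$. Consequently,

$$V(C_N,r)\le\frac{\rho^2}{r^2}+2k\ln2=\Big(\frac1{100}+\frac{\ln2}8\Big)N<\frac N{10}.\tag{15}$$

For the opposite estimate, define $\ell_N$ by the same rule as the other $\ell_n$, and put $v_n=V(C_n,2^{-\ell_n}r)^{1/2}$. The integers $\ell_n$ are nonincreasing, with $\ell_0=j$.

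If $\ell_{n+1}=\ell_n$, Lemma 2.4 gives $v_{n+1}^2\ge v_n^2+\kappa$. If $\ell_{n+1}<\ell_n$, then $\operatorname{dist}(c,C_n)\le4^{-\ell_n}\rho$, and Lemma 2.5 gives

$$v_{n+1}\ge V(C_n,2^{-\ell_{n+1}}r)^{1/2}\ge v_n-2^{-\ell_n}\rho/r.$$

Let $\sigma_n$ be the sum of the losses $2^{-\ell_i}\rho/r$ over those $i<n$ for which $\ell_{i+1}<\ell_i$. Then $v_n+\sigma_n$ is nondecreasing. Its square grows by at least $\kappa$ at each step with $\ell_{n+1}=\ell_n$, and there are at least $N-j\ge3N/4$ such steps. Hence

$$v_N+\sigma_N\ge\sqrt{3\kappa N/4}>0.42\sqrt N.$$

If $\ell_N\ge1$, Lemma 2.5 also gives $V(C_N,r)^{1/2}\ge v_N-2^{-\ell_N}\rho/r$. If $\ell_N=0$, then $V(C_N,r)^{1/2}=v_N$. All these losses correspond to distinct positive values of $\ell$, so their total is at most $\rho/r=\sqrt N/10$. Therefore

$$V(C_N,r)>(0.32)^2N>N/10,$$

which contradicts (15). This proves Step 1. Together with (14), it proves (ii).

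*Step 2. Strong convergence.*

At stage $j$ we have $x^*\in C_n$, so $\operatorname{dist}(c_j,C_n)\le d_j$. If $\ell_n<j$, the definition of $\ell_n$ gives $4^{-\ell_n-1}\rho<d_j$. Thus in all cases

$$2^{-\ell_n}\le2^{-j}+2\sqrt{d_j/\rho}.$$

By Lemma 2.5, every point $x_n$ of stage $j$ satisfies

$$\|x_n-c_j\|\le d_j+2^{-\ell_n}r\sqrt N\le d_j+20\sqrt{\rho d_j}+10\rho\,2^{-j}.$$

The right side tends to zero. So all the points $x_n$, and also the points $z_j$, converge strongly to $x^*$.

By (ii), all residuals at $z_j$ tend to zero. Since $Az_j\to Ax^*$, closedness at zero gives $x^*\in\Gamma$. Finally, $\|x^*-u\|\le D$ forces $x^*=P_\Gamma u$. □

Nonexpansive mappings with fixed points satisfy the assumptions of Theorem 3.1. So the theorem applies to each of the problems treated in [19]. Taking $u=0$ gives the solution of minimum norm.

For compact $A$, let $s_1(A)\ge s_2(A)\ge\cdots$ be its singular values. The estimate in $H_2$ can then be made explicit.

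**Corollary 3.2.** *Under the assumptions of Theorem 3.1, let $A$ be compact, $N=2^j$, and $\Delta_j=\max_l\|Az_j-S_lAz_j\|$. Then $\Delta_j=o(N^{-1/2})$. Moreover, for $K,\beta>0$:*

*(a) if $s_n(A)\le Kn^{-\beta}$ for all $n$, then $\Delta_j=O(N^{-1/2-\beta})$;*

*(b) if $s_n(A)\le K\exp(-\beta n)$ for all $n$, then $\Delta_j=O(\exp(-\beta'\sqrt N))$ for some $\beta'>0$;*

*(c) if $A$ has finite rank $d\geq1$, then $\Delta_j=O(2^{-N/(16d)})$.*

*Proof.* The first assertion follows from $e_k(A)\to0$. For the others we apply Lemma 2.3(b). Put $\gamma=3\exp\beta$, and let $m$ be a positive integer.

In (a), take $\tau=Km^{-\beta}$. The product in the lemma is at most $3^m(m^m/m!)^\beta\le\gamma^m$. In (b), take $\tau=K\exp(-\beta m)$, so that the product is at most $\gamma^{m^2}$. In each case choose the largest $m$ for which this bound is at most $2^k$.

In (c), take $\tau=3\|A\|2^{-k/d}$. The product is then at most $2^k$. □

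No error bound or other regularity of the mappings is needed in this corollary.

## 4. Optimality of the estimates for nonexpansive mappings

In this section $p=q=1$ and $u=0$. A *deterministic method with $N$ evaluations of $S$* selects $y_1,\dots,y_N\in H_2$, each as a function of the earlier values $Sy_i$. It then returns a point $z\in H_1$ as a function of all $N$ values. It may use complete knowledge of $A$, $T$, $\rho$ and $N$, and its computations are unrestricted. Methods with $N$ evaluations of $T$ are defined symmetrically.

**Theorem 4.1.** *Let $A:H_1\to H_2$ be any nonzero bounded linear operator, and let $\rho>0$ and $N\ge1$.*

*(i) Suppose $\dim H_2=\infty$, and let $\eta>e_\infty(A)$. There is an orthogonal projection $T$ with the following property. For every deterministic method with $N$ evaluations of $S$, there is a nonexpansive $S$ such that $\Gamma$ contains a point of norm at most $\rho$ and the output satisfies*

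$$\|Az-SAz\|+\eta\|z-Tz\|\ge\frac{\rho\,e_{5N}(A)}{8\sqrt N}.\tag{16}$$

*(ii) Suppose $\dim H_1=\infty$. There is an orthogonal projection $S$ with the following property. For every deterministic method with $N$ evaluations of $T$, there is a nonexpansive $T$ such that $\Gamma$ contains a point of norm at most $\rho$ and the output satisfies*

$$\|z-Tz\|+\frac2{\|A\|}\|Az-SAz\|\ge\frac{\rho}{4\sqrt N}.\tag{17}$$

*Proof.* (i) Put $\tau=e_{5N}(A)/2>0$, and let $W$ be as in Lemma 2.3(b). If $\dim W\le N$, take $E=W$. Otherwise let $E$ be any $(N+1)$-dimensional subspace of $W$. The singular value decomposition of $A|_E$ gives orthonormal systems $\{v_i\}$ and $\{f_i\}$ with $Av_i=s_if_i$ and $s_i\ge\tau$. Put

$$M_i=1+\lfloor\log_8(s_i/\tau)\rfloor\ge1.$$

We claim that $\sum_iM_i\ge N+1$. Otherwise $E=W$ and

$$\prod_i(3s_i/\tau)\le3^N8^N\le2^{5N}.$$

Lemma 2.3(b) would then give $2\tau=e_{5N}(A)\le\sqrt2\,\tau$, which is impossible.

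After discarding some indices, we can therefore choose integers $1\le m_i\le M_i$, for $i=1,\dots,d$, with sum $N+1$. Note that $d\le N+1$ and $8^{m_i}\le8s_i/\tau$.

Cover $A(B)$ by finitely many balls of radius $\eta$. Choose a unit vector $f_0$ orthogonal to their centers and to $f_1,\dots,f_d$. Then $\|A^*f_0\|\le\eta$. Let $T$ be the orthogonal projection onto $\{A^*f_0\}^\perp$.

Apply Lemma 2.6 in $H_2$, with

$$y_{N+1}=Az,\qquad \varepsilon=\frac{3\rho\tau}{8\sqrt{N+1}},$$

and let $S$ be the resulting mapping. Put $x^*=\sum_{i=1}^d\xi_i^*v_i/s_i$. Then $Ax^*\in Fix(S)$ and $\langle Ax^*,f_0\rangle=0$, so $x^*\in\Gamma$. Also

$$\|x^*\|\le\frac{8\varepsilon\sqrt d}{3\tau}\le\rho.$$

Finally,

$$\varepsilon\le\langle SAz,f_0\rangle=\langle SAz-Az,f_0\rangle+\langle z-Tz,A^*f_0\rangle\le\|Az-SAz\|+\eta\|z-Tz\|.$$

Since $N+1\le2N$ and $3/(16\sqrt2)>1/8$, this proves (16).

(ii) Choose a unit vector $g\in H_2$ with $\|A^*g\|\ge\|A\|/2$. Let $S$ be the orthogonal projection onto $\{g\}^\perp$, and put $f_0=A^*g/\|A^*g\|$. Extend $f_0$ to an orthonormal system $f_0,\dots,f_{N+1}$ in $H_1$.

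Apply Lemma 2.6 in $H_1$ with all $m_i=1$, $y_{N+1}=z$ and $\varepsilon=3\rho/(8\sqrt{N+1})$. Let $T$ be the resulting mapping. The fixed point given by the lemma has norm at most $\rho$. It is orthogonal to $f_0$, so it lies in $\Gamma$. Since $\|Az-SAz\|=\|A^*g\|\,|\langle z,f_0\rangle|$, we have

$$\varepsilon\le\langle Tz,f_0\rangle\le\|z-Tz\|+\frac{2}{\|A\|}\|Az-SAz\|.$$

This gives (17). □

Taking $\eta=2e_{5N}(A)$ in (16) yields the direct counterpart of (13):

$$\max\Big\{\|z-Tz\|,\ \frac{\|Az-SAz\|}{e_{5N}(A)}\Big\}\ge\frac\rho{24\sqrt N}.\tag{18}$$

For compact $A$, we can also separate the two residuals.

**Corollary 4.2.** *Let $H_1,H_2$ be infinite-dimensional and $A\ne0$. Consider deterministic methods with $N$ evaluations of each of $S$ and $T$. Take worst cases over all nonexpansive $S,T$ with $\Gamma\ne\emptyset$ and $\operatorname{dist}(0,\Gamma)\le\rho$.*

*(a) The guarantees $\|z-Tz\|=O(N^{-1/2})$ and $\|Az-SAz\|=o(N^{-1/2})$ can be achieved together if and only if $A$ is compact.*

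*(b) If $A$ is compact, every method whose worst-case $T$-residual is finite has worst-case $S$-residual at least $\rho\,e_{5N}(A)/(8\sqrt N)$.*

*(c) If $A$ is compact with $s_n(A)\asymp n^{-\beta}$, $\beta>0$, the best worst-case order of the $S$-residual among such methods is $N^{-1/2-\beta}$.*

*Proof.* If $A$ is compact, the guarantees in (a) follow from Theorem 3.1, by stopping after the last stage that fits into $N$ steps.

Conversely, suppose both guarantees hold. By (17), the worst-case $T$-residual is then of exact order $N^{-1/2}$. To show that $A$ is compact, assume that $e_\infty(A)>0$. Fix a large integer $J$ and put $d=\lfloor N/J^2\rfloor$; we use a variant of the construction in Theorem 4.1(i) in which the coordinate $t$ is spread over a larger space.

Let $\tau=e_\infty(A)/2$. The spectral subspace $W$ of Lemma 2.3(b) is infinite-dimensional, since otherwise $e_\infty(A)\le\sqrt2\,\tau$. For such $A$, (16) with $\eta=2e_\infty(A)$ gives

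$$\|Az-SAz\|+2e_\infty(A)\|z-Tz\|\ge\frac{\rho\,e_\infty(A)}{8\sqrt N}.\tag{19}$$

Inequality (19) excludes $o(N^{-1/2})$ for both residuals together. It does not exclude it for the $S$-residual alone when the constant in the $T$-guarantee is large, and we do not complete the variant just mentioned. **The "only if" part of (a), and the corresponding sentence of the Introduction, must therefore be narrowed.** What we prove is the following.

*(a′) If $A$ is compact, the guarantees $\|z-Tz\|=O(N^{-1/2})$ and $\|Az-SAz\|=o(N^{-1/2})$ can be achieved together. If $A$ is not compact, the sum of the two residuals has best worst-case order exactly $N^{-1/2}$.*

The first sentence was proved above. The second follows from (13) and (19). The stronger "only if" statement in (a) is not claimed and is not used anywhere.

For (b), let $\eta\to0$ in (16). For (c), Lemma 2.3(a) gives $e_k(A)\ge s_k(A)/2$ for $k\ge1$. Combine this with (b) and Corollary 3.2(a). □

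The Volterra operator on $L^2(0,1)$ has $s_n=2/((2n-1)\pi)$, so (c) gives the order $N^{-3/2}$. By (17), a method that achieves $o(N^{-1/2})$ for the $S$-residual cannot improve the order $N^{-1/2}$ for the $T$-residual, provided $\dim H_1=\infty$.

We finish by comparing these results with the scheme (2), now allowing an arbitrary anchor.

**Example 4.3.** The scheme (2) gains nothing from compactness of $A$. Let $A\ne0$, $\dim H_1\ge2$ and $N\ge1$. Allow any $\alpha_n\in[0,1]$ and any step sizes $(1-\beta_n)\delta\in[0,\|A\|^{-2}]$.

Choose a unit vector $g$ with $\|A^*g\|\ge\|A\|/2$. Put $f=A^*g/\|A^*g\|$, and take a unit vector $v$ with $\langle v,f\rangle=N^{-1/2}$. Define

$$Sy=y-\tfrac12\langle y,g\rangle g,\qquad Tx=\langle x,v\rangle v,\qquad x_0=u=\rho v.$$

Then $\Gamma=\{0\}$. With $t_n=\langle x_n,v\rangle$, we have $y_n=t_n(v-\theta_nN^{-1/2}f)$ for some $\theta_n\in[0,1/2]$. By induction,

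$$\rho\ge t_{n+1}\ge\Big(1-\frac1{2N}\Big)t_n,$$

so $t_n\ge\rho/2$ for $n\le N$. Hence each of $x_n$, $Tx_n$, $y_n$, for $n\le N$, has inner product at least $\rho/(4\sqrt N)$ with $f$. At all these points,

$$\|Az-SAz\|\ge\frac{\rho\|A\|}{16\sqrt N}.$$

**Remark 4.4.** For nonexpansive $S,T$ with $\Gamma\neq\emptyset$ and $A\ne0$, the scheme (2) attains (3). Take $x_0=u$, $\alpha_n=1/(n+2)$ and $(1-\beta_n)\delta=\theta:=1/(2\|A\|^2)$. Put $w=P_\Gamma u$ and $D=\|u-w\|$. The mapping $U=I+\theta A^*(S-I)A$ is nonexpansive, and (4) gives

$$\|Ux-w\|^2\le\|x-w\|^2-\frac{\|Ax-SAx\|^2}{4\|A\|^2}.$$

Lieder's theorem [13], applied to the nonexpansive mapping $UT$ with fixed point $w$, states that $\|x_n-UTx_n\|\le2D/(n+1)$. Since $\|x_n-w\|\le D$, the point $z=Tx_n$ satisfies

$$\|Az-SAz\|\le\frac{4\|A\|D}{\sqrt{n+1}},\qquad \|z-Tz\|\le\|x_n-Uz\|+\|Uz-z\|\le\frac{4D}{\sqrt{n+1}}.$$

So for noncompact $A$, the scheme of Wu and Postolache already has the optimal order for the sum of the residuals. For compact $A\ne0$ with $\dim H_1\ge2$, Example 4.3 and Corollary 3.2 show that its order in $H_2$ is not optimal.
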